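# Optimal Bayesian Control of a Nonlinear Regression with an Unknown Error Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounting Bayesian agent controls a smooth nonlinear regression through a scalar action in a compact interval. When the error law is known, optimal control can fail to find the best action with probability one. We perturb the log error density by an unknown smooth Gaussian Fourier series of arbitrarily small amplitude. We assume smoothness and moment conditions, a utility that is concave and nonconstant in the outcome, and one nondegeneracy condition, which a monopolist satisfies under every prior. Then a regular interior limit action almost surely satisfies the full-information first-order condition. This holds for every discount factor below one, and the perturbation need not affect marginal payoffs. If rewards have negative second derivative and interior maxima, actions converge to the full-information optimum. If also utility increases in the outcome and level and slope identify the regression parameters, beliefs converge to the truth.

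## 1. Introduction

A seller who does not know her demand curve learns about it through the prices she charges. Once her price settles she observes the level of demand at that price. She may never discover the slope, which decides whether the price is right. Kiefer and Nyarko (1989a) study this problem for the regression $y=g(x,\beta)+\varepsilon$, with unknown parameters both in $g$ and in the law of $\varepsilon$. They prove that beliefs converge and that, with a strictly concave reward, optimal actions converge to the best one-period action for the limit belief. They leave open when that belief is the truth.

The known answers are largely negative. Kaji, Kandori and Yamamoto (2026a,b) take a linear regression with standard normal errors and a normal prior. They show that at regular parameters every optimal policy ends with a wrong slope almost surely, whatever the discount factor below one.

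We show that such traps disappear if the agent has the slightest doubt, of a specified nonparametric kind, about the shape of the error density. Suppose that the action is scalar and that the smoothness, moment and utility assumptions of Section 2 hold. Exclude one explicit coincidence between prior and utility. Then any interior limit action that is a unique nondegenerate maximum for the limit belief is almost surely a critical point of the *true* reward (Theorem 6.1). Convergence to the optimum and complete learning follow under the usual concavity and identification conditions (Corollary 6.2). Apart from these conditions the prior on $\beta$ is arbitrary: it may be discrete, singular or normal. The agent receives no outside information, and the error density may be irrelevant to her choice under full information.

The reason is that she keeps reinterpreting old data. What her past observations say about the slope depends on the error density, and her estimate of that density never stops moving. We prove that a trap requires these revisions to cancel at every frequency, and that they cannot cancel unless the action eventually stays exactly constant.

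Incomplete learning under optimal behavior goes back to Rothschild (1974) and McLennan (1984). It was developed by Easley and Kiefer (1988), Kiefer and Nyarko (1989b) and Aghion, Bolton, Harris and Jullien (1991), and for myopic rules by Lai and Robbins (1982) and Harrison, Keskin and Zeevi (2012). Myopic rules can learn when inventories or covariates supply the variation (den Boer and Zwart (2015), Bastani, Bayati and Khosravi (2021)). Our error prior is of the logistic Gaussian type of Leonard (1978) and Lenk (1988). In Diaconis and Freedman (1986) a nonparametric error prior destroys consistency in a location problem; here one produces it. Like Kaji, Kandori and Yamamoto, we follow the gap between the action and its running average. Inequality (3.1) is related to the bound on experimentation of Rosenberg, Solan and Vieille (2010).

## 2. The Decision Problem: Errors, Policies and Rewards

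At date $t$ the agent chooses $x_t$ in a compact interval $X$ and observes

$$y_t=g(x_t,\beta)+\varepsilon_t. \tag{2.1}$$

Given the parameter $\theta=(\beta,\xi,W)$, the errors are i.i.d. with density

$$q(e)=\frac{p(e|\xi)e^{W(e)}}{\int p(\cdot|\xi)e^{W}},\qquad W(e)=\sum_{\omega}\operatorname{Re}\big(\bar\zeta_\omega e^{i\omega e}\big), \tag{2.2}$$

where $\omega$ runs over the positive rationals. The vectors $\beta$ and $\xi$ are finite-dimensional and have any joint prior. The real and imaginary parts of the $\zeta_\omega$ are independent $N(0,\sigma_\omega^2)$ variables, independent of $(\beta,\xi)$, with

$$\sigma_\omega>0,\qquad \sum_\omega\sigma_\omega(1+\omega)^j<\infty\quad\text{for all }j.$$

The $\sigma_\omega$ may be as small as we please. Setting $W=0$ gives the model of Kiefer and Nyarko (1989a). The mean of $q$ need not vanish, and may be regarded as an unknown intercept.

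Utility is $u(x,y)$. We assume that there is a function $\lambda(\beta,\xi)\ge1+|\beta|$, with prior moments of all orders, for which the following hold on a set of parameters of prior probability one.

**(A1)** $g$ is $C^3$ in $x$, and $\lambda$ bounds $g$ and these three derivatives. Also $|g(x,\beta)-g(x,\beta')|\le(\lambda(\beta,\xi)+\lambda(\beta',\xi'))|\beta-\beta'|$.

**(A2)** $u$ is $C^3$, and $\int\sup_x|\tilde u(x,g(x,\beta)+e)|\,p(e|\xi)\,de\le\lambda$ for every partial derivative $\tilde u$ of order $0$ to $3$. For interior $x$, the function $u(x,\cdot)$ is concave and not constant.

**(A3)** $p(\cdot|\xi)$ is positive, has mean zero and integrable derivatives of all orders, and satisfies $\int\exp(|p'|/\lambda p)\,p\le2$. Distinct $\xi$ give distinct densities. Every ratio $p(y-a|\xi)/p(y-a'|\xi')$ has a limit in $[0,\infty]$ as $y\to+\infty$.

One example is linear regression with a normal prior, a normal or logistic $p$, and a polynomial utility concave and nonconstant in $y$. The scale of $p$ may be unknown if it and its reciprocal have all moments.

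Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and an independent randomizing variable. A policy makes $x_t$ measurable with respect to $\mathcal F_{t-1}$. Let $\mu_t$ be the posterior given $\mathcal F_t$, for $t\le\infty$, and put

$$R(x,\theta)=\int u(x,g(x,\beta)+e)\,q(e)\,de,\qquad r(x,\mu)=\int R(x,\theta)\,\mu(d\theta).$$

For $0<\delta<1$, a policy is optimal if it maximizes $E\sum_t\delta^{t-1}R(x_t,\theta)$. For $\delta=0$, it must maximize $r(\cdot,\mu_{t-1})$ at every date. Optimal policies exist (see the proof of Theorem 6.3), and we fix any one. All probabilities refer to the joint law of parameter and data.

The limit is **regular** if $r(\cdot,\mu_\infty)$ has a unique maximizer $\bar x$, this maximizer is interior, and $r_{xx}(\bar x,\mu_\infty)<0$.

For interior $x$, let $\gamma_x=E[g_x(x,\beta)\mid g(x,\beta),\xi]$, computed under the prior. Call $x$ **inert** if, with positive prior probability,

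$$\gamma_x\ne g_x(x,\beta)\quad\text{and}\quad u_x(x,y)+\gamma_xu_y(x,y)=0\ \text{ for all }y. \tag{2.3}$$

Thus an agent who used $x$ from the outset could remain unsure of the slope and yet satisfy her first-order condition exactly, whatever the error density. If $u_x(x,\cdot)$ is not a multiple of $u_y(x,\cdot)$, then $x$ is not inert under any prior.

## 3. Convergence of Beliefs and Actions

In the proofs we rescale $X$ to $[0,1]$. Write $E_t=E[\cdot|\mathcal F_t]$, $\mathcal G_t=\mathcal F_t\vee\sigma(\theta)$, $g(x)=g(x,\beta)$ and $f(x)=R_x(x,\theta)$. Let $\hat q$ be the characteristic function of $q$; it decays faster than any power. Let $m_t$ be the smallest maximizer of $r(\cdot,\mu_{t-1})$, and let $r_t^*=\max_xr(x,\mu_t)$.

Put $\|W\|=\sum(1+\omega)|\zeta_\omega|$ and $\Lambda=C\lambda^4e^{2\|W\|}$. For a suitable $C$, $\Lambda$ bounds $R$ and its first three derivatives in $x$. It has all moments, so $\sup_tE_t\Lambda^j<\infty$ a.s. for each $j$. Since $q\le e^{2\|W\|}p$, (A3) and Jensen's inequality show that

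$$S_t=|q'(\varepsilon_t)/q(\varepsilon_t)|/\Lambda\quad\text{satisfies}\quad E[e^{S_t}|\mathcal G_{t-1}]\le e^2 .$$

Hence $\int|q'|\le C\Lambda$, and the density of $\varepsilon_t$ modulo $2\pi$ is at most $C\Lambda$.

We often use the martingale convergence theorem in the following form. If a function of $\theta$ and finitely many actions is continuous in the actions and has an integrable bound, then its $\mu_t$-integral converges to its $\mu_\infty$-integral uniformly in the actions, a.s.

**Lemma 3.1.** *Almost surely, whenever $r(\cdot,\mu_\infty)$ has a unique maximizer $\bar x$, both $x_t$ and $m_t$ converge to $\bar x$. Moreover $g(\bar x)$, $\xi$ and each $\zeta_\omega e^{i\omega g(\bar x)}$ are $\mu_\infty$-a.s. equal to their true values.*

*Proof.* Repeating $m_t$ forever is feasible, and no action earns more than $r^*_\infty$ given $\mathcal F_\infty$. Hence

$$0\le r_{t-1}^*-r(x_t,\mu_{t-1})\le\frac{\delta}{1-\delta}\big(E_{t-1}r_\infty^*-r_{t-1}^*\big). \tag{3.1}$$

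The right side tends to zero a.s. and in mean. This gives the convergence of actions.

The empirical law of the $y_t$ then converges to the density $h(y)=q(y-g(\bar x))$, so $h$ is $\mathcal F_\infty$-measurable. Suppose two parameters give the same $h$. The logarithm of the ratio of their shifted densities $p$ is then almost periodic. By (A3) it has a limit at infinity, so it is constant. The shifted densities therefore coincide, and so do the two values of $g(\bar x)$ and of $\xi$. Finally, the $\zeta_\omega e^{i\omega g(\bar x)}$ are the coefficients of $W(\cdot-g(\bar x))$, so they coincide as well. ∎

Consequently, under $\mu_\infty$,

$$f(\bar x)=U_0+U_1g_x(\bar x), \tag{3.2}$$

where $U_0=\int u_x(\bar x,\cdot)h$ and $U_1=\int u_y(\bar x,\cdot)h$ are constants. Define the **failure event**

$$A=\{\text{the limit is regular and }E_\infty f(\bar x)^2>0\}.$$

On $A$ we have $E_\infty f(\bar x)=0$. Putting $v=E_\infty[f(\bar x)g_x(\bar x)]$, we get $E_\infty f(\bar x)^2=U_1v$, so $v\ne0$. Our aim is to prove that $P(A)=0$.

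Let $M_t(x)=E_tf(x)$ and $N_t=M_t(m_t)-M_{t-1}(m_t)$. Thus $N_t$ is the news about marginal reward at date $t$. Define

$$V_t(\omega)=t\,E_t[N_{t+1}e^{i\omega y_{t+1}}],\qquad \varphi_{s,t}(\omega)=E_t\big[f(m_{t+1})\big(e^{i\omega(g(x_{t+1})-g(x_s))}-1\big)\big].$$

**Lemma 3.2.** *Almost surely on $A$, for each positive rational $\omega$,*

$$V_t(\omega)=\sum_{s\le t}e^{i\omega y_s}\varphi_{s,t}(\omega)+\chi(\omega)+o(1)\qquad(t\to\infty), \tag{3.3}$$

*where $\chi(\omega)\to0$ as $\omega\to\infty$.*

*Proof.* For large $t$, $m_{t+1}$ is interior, so $E_tf(m_{t+1})=0$. With $\psi=f(m_{t+1})e^{i\omega g(x_{t+1})}$, we then have $V_t(\omega)=tE_t[\psi\,\hat q(\omega)]$.

Let $\partial=\partial/\partial\operatorname{Re}\zeta_\omega+i\,\partial/\partial\operatorname{Im}\zeta_\omega$. Then $\partial\log q(e)=e^{i\omega e}-\hat q(\omega)$. Gaussian integration by parts in the posterior (Stein's identity) gives

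$$E_t\Big[\partial\psi+\psi\Big(\sum_{s\le t}e^{i\omega(y_s-g(x_s))}-t\hat q(\omega)-\zeta_\omega/\sigma_\omega^2\Big)\Big]=0 .$$

This is (3.3) with remainder $E_t[\partial\psi-\psi\zeta_\omega/\sigma_\omega^2]$. The remainder converges to the same expression evaluated at $\bar x$ and $\mu_\infty$.

In that limit the second term vanishes, by Lemma 3.1 and $E_\infty f(\bar x)=0$. For the same reason, so does the part of $\partial\psi$ that comes from the normalizing constant in (2.2). What remains is

$$\chi(\omega)=\int\big(u_x(\bar x,y)+u_y(\bar x,y)E_\infty g_x(\bar x)\big)e^{i\omega y}h(y)\,dy .$$

The Riemann–Lebesgue lemma completes the proof. ∎

## 4. The Process $\{x_t\}$ When Learning Fails

Let $\hat x_t=t^{-1}\sum_{s\le t}x_s$ and $\hat x_0=x_1$. Put $z_t=x_t-\hat x_{t-1}$, so that $\hat x_t-\hat x_{t-1}=z_t/t$. In pathwise estimates, constants may depend on the sample point.

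**Theorem 4.1.** *Almost surely on $A$, $\sum_t|z_t|^{3/2}<\infty$. Moreover there is a sequence of dates, called quiet, along which $tz_{t+1}$ is bounded and $V_t(\omega)\to0$ for every $\omega$.*

*Proof.* **Step 1: square summability.** The process $M_t(\cdot)$ is an $L^2$-bounded martingale in the Sobolev space of order two on $X$. Hence $\sum_tE\|M_t-M_{t-1}\|_{C^1}^2<\infty$. In particular $\sum_t|V_t(\omega)/t|^2\le\sum_tE_tN_{t+1}^2<\infty$ a.s.

Put

$$\eta_s(\omega)=e^{i\omega y_s}-\hat q(\omega)e^{i\omega g(x_s)}.$$

These are bounded $\mathcal G_s$-martingale differences, so their partial sums are $O(\sqrt t\log t)$. Put $J_t=\sum_{s\le t}z_s^2$, which bounds $\sum_{s\le t}(x_s-\hat x_t)^2$. Fix $\omega$ with $\hat h(\omega)\ne0$. By Taylor's theorem,

$$\varphi_{s,t}=i\omega v_t(x_{t+1}-x_s)+O\big((x_{t+1}-x_s)^2\big), \tag{4.1}$$

where $v_t=E_t[f(m_{t+1})g_x(x_{t+1})]\to v$. Next,

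$$\sum_{s\le t}(x_{t+1}-x_s)e^{i\omega y_s}=z_{t+1}\sum_{s\le t}e^{i\omega y_s}-\sum_{s\le t}(x_s-\hat x_t)\eta_s+O(J_t),$$

$$\sum_{s\le t}(x_s-\hat x_t)\eta_s=\sum_{s\le t}z_s\Big[\Big(1-\frac1s\Big)\eta_s-\frac1s\sum_{j<s}\eta_j\Big].$$

The martingale part of the last sum is $O(1+J_t)$. With $B_t=\sum_{s\le t}|z_s|s^{-1/2}\log s$, Lemma 3.2 now gives

$$V_t(\omega)=\big(i\omega v\hat h(\omega)+o(1)\big)\,tz_{t+1}+O(1+J_t+B_t). \tag{4.2}$$

Here $B_t\le J_t+O(\log^3t)$. Divide (4.2) by $t$, square and sum. Hardy's inequality yields, for large $t_0$,

$$\sum_{t_0<t\le n}z_t^2\le C_{t_0}+C\sum_{t_0<t\le n}\Big(\frac{J_t-J_{t_0}}{t}\Big)^2\le C_{t_0}+4C\sum_{t_0<t\le n}z_t^4,$$

with $C$ independent of $t_0$ and $n$. Since $z_t\to0$, we obtain $J_\infty<\infty$ on $A$.

**Step 2: localization.** Let $w_t=m_t-\hat x_{t-1}$ and $c_t=-M'_{t-1}(m_t)$. Let $D_t=N_t/c_t$ if $c_t>0$, and $D_t=0$ otherwise. Define $\rho_t$ by

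$$w_{t+1}=w_t+D_t+\rho_t .$$

On $A$, expanding $M_t(m_{t+1})=0$ about $m_t$ gives $m_{t+1}-m_t=D_t+O(\|M_t-M_{t-1}\|_{C^1}^2)$. Also $\sum|z_t|/t<\infty$. Hence $\sum|\rho_t|<\infty$ on $A$.

Given an integer $K$ and a predictable sequence $b_t\ge0$, let $T$ be the first date $t\ge K$ at which one of the following $\mathcal F_{t-1}$-measurable conditions fails:

1. $x_t$ and $m_t$ are interior, and $M'_{t-1}\le-1/K$ on the closed interval between them.
2. $E_{t-1}\Lambda^9\le K$ and $\sum_{K\le s<t}|\rho_s|\le K$.
3. $KE_{t-1}|D_t|\ge b_t$.

On the part of $A$ where $E_{t-1}|N_t|\ge cb_t$ eventually, for some $c>0$, we have $T=\infty$ for large $K$.

In the rest of the proof, sums over dates start at $K$, and the constants in bounds on expectations are deterministic. Since $|\rho_t|\le2+K|N_t|$ for $t<T$, and $\sup_t|N_t|$ is integrable, $E\sum_{t<T}|\rho_t|<\infty$.

**Step 3: two inequalities.** The first uses optimality. Replace $x_t$ by $x$, and keep all later actions as the same functions of the observations. The later payoff then depends on $x$ only through the density $q(y_t-g(x))$, which is differentiable in $L^1$. The first-order condition at an interior $x_t$ is

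$$M_{t-1}(x_t)=E_{t-1}\Big[g_x(x_t)\frac{q'(\varepsilon_t)}{q(\varepsilon_t)}\sum_{j\ge1}\delta^j\big(R(x_{t+j},\theta)-R(x_t,\theta)\big)\Big].$$

We could subtract $R(x_t,\theta)$ because the score has conditional mean zero. Now $|x_{t+j}-x_t|\le2\sum_{i=0}^j|z_{t+i}|$ and $|w_t|\le|z_t|+|x_t-m_t|$. Condition 1 therefore gives, on $\{t<T\}$,

$$|w_t|\le C\sum_{j\ge0}\delta^jE_{t-1}\big[\Lambda^3(1+S_t)|z_{t+j}|\big], \tag{4.3}$$

where $\delta^0=1$.

For the second inequality, let $\Phi_t\ge0$ be convex $C^1$ functions, nondecreasing in $t$, with $\Phi_t(0)=0$ and $|\Phi_t'|\le3$. Put $Y_{t,j}=\sum_{s=t}^{t+j}D_s1_{\{s<T\}}$. Then

$$\sum_tE\Big[1_{\{t<T\}}\big(\Phi_t(w_t+Y_{t,j})-\Phi_t(w_t)-\Phi_t'(w_t)Y_{t,j}\big)\Big]\le C(j+1). \tag{4.4}$$

Indeed, the linear term has mean zero. The rest of the $t$-th summand is at most

$$E\Phi_{t+j+1}(w_{(t+j+1)\wedge T})-E\Phi_t(w_{t\wedge T})+3E\sum_{s=t}^{t+j}|\rho_s|1_{\{s<T\}}.$$

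Summing over $t$, the first two terms telescope, and (4.4) follows.

Let $H(a)=a^2/2$ for $|a|\le1$, and $H(a)=|a|-1/2$ otherwise. If $\Phi_t''\ge\kappa$ within distance $a$ of $w_t$, then the expression in parentheses in (4.4) is at least $\kappa a^2H(Y_{t,j}/a)$.

**Step 4: the exponent $3/2$.** Take $b_t=|z_t|1\{|z_t|\ge t^{-3/4}\}$. By (4.2) and Step 1, $E_{t-1}|N_t|\ge cb_t$ eventually on $A$. Let $\Phi_t(w)=|w|^{3/2}$ on $[-2,2]$, continued affinely. Apply (4.4) with $j=0$ and $a=b_t$. Jensen's inequality and condition 3 give

$$E\sum_{t<T}b_t^2\,(|w_t|+b_t)^{-1/2}\le C,$$

where terms with $b_t=0$ are zero.

By (4.3) and Hölder's inequality, $|w_t|^{3/2}\le C\sum_j\delta^jE_{t-1}|z_{t+j}|^{3/2}$ on $\{t<T\}$. Put $I_n=E\sum_{t<T\wedge n}b_t^{3/2}$. Since

$$\sum_{t<T\wedge n}|z_{t+j}|^{3/2}\le j+C+\sum_{t<T\wedge n}b_t^{3/2},$$

we obtain $E\sum_{t<T\wedge n}(|w_t|+b_t)^{3/2}\le C(1+I_n)$. Hölder's inequality with exponents $4/3$ and $4$ then gives $I_n\le C(1+I_n)^{1/4}$. So $I_n$ is bounded, which proves the first assertion.

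**Step 5: quiet dates.** Now $B_t$ is bounded on $A$, so (4.2) gives $E_{t-1}|N_t|\ge c|z_t|-C/t$. It therefore suffices to prove that $\liminf tE_{t-1}|N_t|=0$ a.s. on $A$. Where this fails, $E_{t-1}|N_t|\ge cb_t$ eventually, with $b_t=|z_t|+1/t$. So we must show that, for this choice of $b_t$ and every $K$, $T<\infty$ a.s.

Take $\Phi_t(w)=\Phi(tw)/t$, where $\Phi(0)=\Phi'(0)=0$ and $\Phi''(a)=1/(1+a^2)$. Put $a_t=|w_t|+1/t$. Within distance $a_t$ of $w_t$ we have $\Phi_t''\ge1/(5ta_t^2)$. Hence (4.4) gives $\sum_tt^{-1}EH(Y_{t,j}/a_t)\le C(j+1)$.

Now $D_{t+j}1_{\{t+j<T\}}=Y_{t,j}-Y_{t,j-1}$ and $H(a-a')\le2H(a)+2H(a')$. With $Q_{t,j}=b_{t+j}/a_t$, Jensen's inequality and condition 3 yield

$$\sum_tt^{-1}E\big[1_{\{t+j<T\}}H(Q_{t,j})\big]\le C(j+1). \tag{4.5}$$

On the other hand $Q_{t,j}\le2t$, and on $\{t<T\}$ inequality (4.3) gives

$$1\le C\sum_j\delta^jE_{t-1}\big[\Lambda^3(1+S_t)Q_{t,j}\big].$$

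For a small constant $\kappa$, the events $\{Q_{t,j}\le\kappa\}$ contribute at most $1/4$ to the right side. For large $t$, so does the event $\{S_t>3\log t\}$. Elsewhere $Q_{t,j}\le CH(Q_{t,j})$ and $1+S_t\le C\log t$. Using condition 2 at date $t+j$, we find, for large $t$ and on $\{t<T\}$,

$$\frac1{\log t}\le C\sum_j\delta^jE_{t-1}\Big[1_{\{t+j<T\}}H(Q_{t,j})+t\Lambda^31_{\{t<T\le t+j\}}\Big].$$

Divide by $t$, take expectations and sum over $t$. By (4.5), and because $\sum_t1_{\{t<T\le t+j\}}\le j$,

$$\sum_t\frac{P(T>t)}{t\log t}<\infty .$$

Hence $P(T=\infty)=0$. ∎

## 5. Past Observations Cannot Cancel

At quiet dates the sum in (3.3) is small at all high frequencies. We show that this is impossible if infinitely many actions differ from the limit.

We use Freedman's (1975) inequality in the following form. Let a real or complex martingale start at zero and have increments bounded by $b$. Outside an event of probability at most $C\exp(-c\log^2n)$, it is at most $(\sqrt V+b)\log^2n$ in absolute value at all dates at which the sum of its conditional variances is at most $V$. We apply this conditionally on $\theta$. By the Borel–Cantelli lemma, polynomially many such bounds hold simultaneously for all large $n$.

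**Theorem 5.1.** *Almost surely on $A$, $x_t=\bar x$ for all large $t$.*

*Proof.* Put $d_s=x_s-\bar x$. By Theorem 4.1 and Hölder's inequality,

$$|\hat x_t-\bar x|\le\sum_{s>t}|z_s|/s=O(t^{-2/3}).$$

Hence $\sum d_s^2<\infty$, and $d_{t+1}=O(t^{-2/3})$ along quiet dates. For integers $k\ge1$, let

$$\varphi_s(k)=E_\infty\big[f(\bar x)\big(e^{ik(g(\bar x)-g(x_s))}-1\big)\big].$$

Uniformly in $s$ and $k$,

$$|\varphi_s(k)|\le Ck|d_s|,\qquad|\varphi_s(k)+ikvd_s|\le Ck^2d_s^2. \tag{5.1}$$

**Step 1: the limit identity.** Fix $k$, and let $t\to\infty$ along quiet dates. For each $s$,

$$\varphi_{s,t}-ikv_t(x_{t+1}-x_s)\to\varphi_s+ikvd_s .$$

By (4.1) the left side is $O(d_s^2+d_{t+1}^2)$, and $td_{t+1}^2\to0$. So (3.3) becomes

$$\sum_{s\le t}e^{iky_s}(\varphi_s+ikvd_s)+ikv_t\sum_{s\le t}(x_{t+1}-x_s)e^{iky_s}\to-\chi(k).$$

The first sum converges. The second is therefore bounded, and $v_t$ may be replaced by $v$. Also $\sum_{s\le t}e^{iky_s}=t\hat h(k)+O(\sqrt t\log t)$ and $td_{t+1}=tz_{t+1}+\sum_{s\le t}d_s$. Thus

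$$\sum_{s\le t}e^{iky_s}\varphi_s(k)+ikv\hat h(k)\Big(tz_{t+1}+\sum_{s\le t}d_s\Big)\to-\chi(k). \tag{5.2}$$

**Step 2: reduction to finitely many dates.** From now on $n$ is a power of $2$ and $n\le k<2n$. Define the predictable set of dates

$$\mathcal A_n=\{s:\ s\le n^9\text{ or }|z_s|>n^{-9}\}.$$

By Theorem 4.1, for large $n$,

$$|\mathcal A_n|\le n^{14},\qquad\sum_{s\notin\mathcal A_n}z_s^2=O(n^{-9/2}),\qquad\sum_{s\notin\mathcal A_n}d_s^2=O(n^{-3}).$$

We claim that

$$\max_{n\le k<2n}\Big|\sum_{s\in\mathcal A_n}e^{iky_s}\varphi_s(k)\Big|\to0\qquad(n\to\infty). \tag{5.3}$$

By (5.1), a date $s\notin\mathcal A_n$ contributes $-ikvd_s\eta_s(k)+O(k^2d_s^2)$ to the left side of (5.2). The error terms sum to $O(1/n)$. Put $Y_t=\sum_{s\le t,\,s\notin\mathcal A_n}\eta_s(k)$. Summation by parts gives

$$\sum_{s\le t,\,s\notin\mathcal A_n}d_s\eta_s=\sum_{s\le t,\,s\notin\mathcal A_n}z_s\eta_s+(\hat x_t-\bar x)Y_t-\sum_{s\le t}\frac{z_s}{s}Y_s .$$

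By Freedman's inequality the first term is $O(n^{-2}\log^2n)$, and $|Y_s|\le C\sqrt s\log^2s$ for $s>n^9$. Both bounds are uniform in $k$. The second term therefore vanishes as $t\to\infty$. Since $Y_s=0$ for $s\le n^9$, Hölder's inequality makes the third term $O(n^{-3/2}\log^2n)$.

So the dates outside $\mathcal A_n$ contribute $o(1)$. The remaining terms containing $\hat h(k)$ are $O(k|\hat q(k)|n^{14})=o(1)$, and $\chi(k)\to0$. This proves (5.3).

**Step 3: few actions are far from the limit.** Let $\nu(n)=1+\sum_s\min(1,n^2d_s^2)$, which is $O(n^2)$. We show that $\nu(n)=n^{o(1)}$.

Give vectors indexed by $n\le k<2n$ the inner product $\langle a,b\rangle=n^{-1}\sum_ka(k)\overline{b(k)}$. Fix $\tau\in(0,1)$, and let $\mathcal B_n$ be the set of $\beta'$ with $\lambda(\beta',\xi')\le n^\tau$ for some $\xi'$. For $x\in X$ and $\beta'\in\mathcal B_n$, put

$$Z_s^{x,\beta'}(k)=1_{\{s\in\mathcal A_n\}}\big(e^{ik(g(x,\beta')-g(x_s,\beta'))}-1\big)\eta_s(k).$$

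The coefficient of $\eta_s(k)$ is predictable. It is bounded by $2n^\tau\ell_s$, where $\ell_s=1_{\{s\in\mathcal A_n\}}\min(1,n|x_s-x|)$. The density of $y_s$ modulo $2\pi$ is bounded, so Parseval's identity gives, for any predictable vector $a$,

$$E\big[|\langle Z_s^{x,\beta'},a\rangle|^2\,\big|\,\mathcal G_{s-1}\big]\le Cn^{2\tau}\ell_s^2\|a\|^2/n. \tag{5.4}$$

Fix $x,\beta',\beta''$ and a power of two $L\le4n^{14}$, and stop before $1+\sum\ell_s^2$ exceeds $L$. By Freedman's inequality, all coordinates of the partial sums of $Z^{x,\beta'}_s$ and $Z_s^{x,\beta''}$ stay below $Cn^\tau\sqrt L\log^2n$. Stop also if this bound fails. Then

$$\sum_s\Big\langle Z_s^{x,\beta'},\sum_{j<s}Z_j^{x,\beta''}\Big\rangle$$

is a martingale with increments at most $Cn^{2\tau}\sqrt L\log^2n$. By (5.4) its total conditional variance is at most $Cn^{4\tau}L^2n^{-1}\log^4n$.

Apply Freedman's inequality again, for every $L$ and every $(x,\beta',\beta'')$ in an $n^{-40}$-net of $X\times\mathcal B_n^2$. The net has polynomial size. By (A1), passing from the net to an arbitrary point changes each $Z_s(k)$ by $O(n^{-38})$, and there are at most $n^{28}$ pairs of dates. The bound thus holds at every point, in particular at $x=\bar x$. For large $n$ and all $\beta',\beta''\in\mathcal B_n$,

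$$\Big|\sum_{s\ne j}\langle Z_s^{\bar x,\beta'},Z_j^{\bar x,\beta''}\rangle\Big|\le n^{3\tau}\Big(\frac{\nu(n)}{\sqrt n}+\sqrt{\nu(n)}\Big). \tag{5.5}$$

By the decay of $\hat q$, we may replace $e^{iky_s}$ by $\eta_s(k)$ in (5.3). Also $|\eta_s(k)|\ge1/2$ for large $n$. Expand the squared norm of the resulting vector $\sum_{s\in\mathcal A_n}\eta_s\varphi_s$.

The off-diagonal part is the integral of the sum in (5.5) against two copies of the signed measure $f(\bar x)\,d\mu_\infty$. Parameters with $\lambda>n^\tau$ contribute $o(1)$, because $\mu_\infty$ integrates every power of $\Lambda$. For the diagonal part, fix $c\in(0,1)$ so small that the error in (5.1) is at most $n|vd_s|/2$ whenever $n|d_s|\le c$. Since the dates outside $\mathcal A_n$ have $\sum n^2d_s^2=o(1)$, we obtain

$$\mathcal E(n):=\sum_{s:\,n|d_s|\le c}n^2d_s^2\le Cn^{3\tau}\Big(\frac{\nu(n)}{\sqrt n}+\sqrt{\nu(n)}\Big).$$

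Each $s$ with $c/n<|d_s|\le c$ contributes at least $c^2/4$ to $\mathcal E(n')$ for some power of two $n'<n$. Hence $\nu(n)\le C+C\sum_{n'\le n}\mathcal E(n')$. The number $\alpha=\limsup\log\nu(n)/\log n\in[0,2]$ therefore satisfies

$$\alpha\le3\tau+\max(\alpha-1/2,\ \alpha/2).$$

As $\tau$ is arbitrary, $\alpha=0$.

**Step 4: one observation stands alone.** By (5.1), (5.3) remains true when its sum is restricted to

$$\mathcal A_n'=\{s\in\mathcal A_n:|d_s|>n^{-16}\}.$$

Let $\mathcal C_n$ be the predictable set of dates $s$ such that fewer than $n^{1/10}$ earlier actions lie within $n^{-16}/2$ of $x_s$. By Step 3, only $n^{o(1)}$ dates have $|d_s|>n^{-16}/4$. The actions at all other dates lie within $n^{-16}/2$ of one another. So for large $n$ we have $\mathcal A_n'\subset\mathcal C_n$ and $|\mathcal C_n|\le2n^{1/10}$.

Let $F_n$ be the event that two of the errors at the first $2n^{1/10}$ dates of $\mathcal C_n$ lie within $n^{-1/2}$ of each other modulo $2\pi$. These dates are predictable, so $P(F_n|\theta)\le C\Lambda n^{-3/10}$. Summing expectations over powers of two shows that

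$$n^{1/10}E_\infty\big[\Lambda(1_{F_n}+1_{\{\Lambda>n^{1/4}\}})\big]\to0\quad\text{a.s.} \tag{5.6}$$

Suppose that $d_s\ne0$ infinitely often. Then for infinitely many $n$ there is a date $s$ with $c/2<n|d_s|\le c$. For large $n$ this date lies in $\mathcal A_n'$. Multiply the restricted sum (5.3) by $e^{-iky_s}$ and average over $k$. By (5.1), the term for date $s$ has modulus at least $c|v|/4$.

Since $E_\infty f(\bar x)=0$, the term for a date $j\ne s$ equals

$$E_\infty\big[f(\bar x)\,\kappa_n\big(\varepsilon_j-\varepsilon_s+g(\bar x)-g(x_s)\big)\big],\qquad\kappa_n(a)=\frac1n\sum_{n\le k<2n}e^{ika}.$$

Outside $F_n\cup\{\Lambda>n^{1/4}\}$, the argument of $\kappa_n$ is at distance at least $n^{-1/2}/2$ from $2\pi\mathbb Z$. There $|\kappa_n|\le Cn^{-1/2}$, and everywhere $|\kappa_n|\le1$. There are at most $2n^{1/10}$ such terms, so by (5.6) their sum tends to zero. This contradicts (5.3). ∎

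## 6. Optimization and Complete Learning

**Theorem 6.1.** *Assume (2.1), (2.2) and (A1)–(A3), and suppose that no action is inert. Let $\delta\in[0,1)$ and take any optimal policy. Almost surely, if the limit is regular, then $x_t\to\bar x$ and*

$$R_x(\bar x,\theta)=0 .$$

*Proof.* Suppose $P(A)>0$. By Theorem 5.1 there is an $n\ge1$ such that, with positive probability, $A$ occurs and $x_t=x_{n+1}$ for all $t>n$.

Consider the policy that agrees with ours through date $n+1$ and then repeats $x=x_{n+1}$ forever. On the event just described it produces the same data and posteriors. Its limit belief is the conditional law of $\theta$ given $\mathcal F_n$ and $h=q(\cdot-g(x))$. Hence we can fix a history through date $n$, with $x$ interior, after which there is positive probability that

$$E[f(x)|\mathcal F_n,h]=0\quad\text{and}\quad g_x(x,\beta)\text{ is not constant given }(\mathcal F_n,h).$$

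The posterior at date $n$ is equivalent to the prior. So the set of $h$ in question has positive prior probability.

As in Lemma 3.1, knowing $h$ amounts to knowing $a=g(x,\beta)$, $\xi$ and $\tilde W=W(\cdot-a)$. The law of $W$ is translation invariant, so $\tilde W$ is independent of $(\beta,\xi)$ under the prior and has the law of $W$. Let $\pi$ be the prior law of $\beta$ given $(a,\xi)$, and put $\Delta_s(\beta)=g(x_s,\beta)-g(x,\beta)$. For nonnegative functions $h$, define

$$Z_i(h)=\int g_x(x,\beta)^i\prod_{s\le n}h(y_s-\Delta_s(\beta))\,\pi(d\beta)\qquad(i=0,1),$$

$$\Xi(h)=U_0(h)Z_0(h)+U_1(h)Z_1(h),$$

with $U_0(h)=\int u_x(x,\cdot)h$ and $U_1(h)=\int u_y(x,\cdot)h$. Up to a positive factor, $\Xi(h)$ is $E[f(x)|\mathcal F_n,h]$.

Thus for a set of $(a,\xi)$ of positive probability, $g_x(x,\cdot)$ is not $\pi$-a.s. constant, and $\Xi(\tilde pe^{\tilde W})=0$ with positive probability, where $\tilde p=p(\cdot-a|\xi)$. Fix such a pair $(a,\xi)$.

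The map $\tilde W\mapsto\Xi(\tilde pe^{\tilde W})$ is continuous in the uniform norm and analytic in any finite set of coefficients. By Fubini's theorem, there is a point of its zero set through which every section in finitely many coefficients has positive measure. The map vanishes on all these sections. By continuity it vanishes at every trigonometric polynomial with rational frequencies; constant terms do not matter, since $\Xi$ is homogeneous. By bounded pointwise approximation it vanishes at every bounded continuous function. It follows that

$$\Xi(h)=0\quad\text{for all continuous }h\ge0\text{ with compact support}. \tag{6.1}$$

By (A2), $u_y(x,\cdot)$ has constant sign and is bounded away from zero on a half-line. Let $\psi_j$ be translates of a continuous compactly supported probability density, moving to infinity along that half-line. Choose $L_j\to\infty$ so slowly that

$$L_j^n\int(1+|g_x|)\,1\{y_s-\Delta_s\in\operatorname{supp}\psi_j\text{ for some }s\le n\}\,d\pi\to0 .$$

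Then $Z_i(h+L_j\psi_j)\to Z_i(h)$ for every $h$ in (6.1). The vector $(U_0,U_1)(h+L_j\psi_j)$ tends to infinity. Along a subsequence its direction converges to a unit vector $(c_0,c_1)$ that does not depend on $h$. So (6.1) gives $c_0Z_0+c_1Z_1=0$ identically.

Letting $h$ increase to $1$ gives $c_0+c_1\gamma_x=0$. Hence $c_1\ne0$ and $Z_1=\gamma_xZ_0$. Now (6.1) reads

$$(U_0+\gamma_xU_1)(h)\,Z_0(h)=0 .$$

Choose $h_0$ with $Z_0(h_0)>0$. The linear form $U_0+\gamma_xU_1$ vanishes at $h_0$ and at every $h_0+h$, hence at every $h$. Thus $u_x(x,y)+\gamma_xu_y(x,y)=0$ for all $y$. This holds for a set of $(a,\xi)$ of positive probability on which the slope is not constant, so $x$ is inert. This contradiction shows that $P(A)=0$. ∎

**Corollary 6.2.** *Make the assumptions of Theorem 6.1.*

*(a) Suppose that $R_{xx}<0$ on $X$ for almost every $\theta$, and let $x^*(\theta)$ maximize $R(\cdot,\theta)$. Then $x_t$ converges almost surely, either to $x^*(\theta)$ or to an endpoint. If $x^*(\theta)$ is almost surely interior, then the limit is almost surely regular and $x_t\to x^*(\theta)$ almost surely.*

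*(b) Suppose that, for every interior $x$, $u_y(x,\cdot)>0$ and $\beta\mapsto(g(x,\beta),g_x(x,\beta))$ is one-to-one. Then almost surely, if the limit is regular, $\mu_\infty$ is the point mass at the true $\theta$.*

*Proof.* In (a), $r_{xx}(\cdot,\mu_\infty)<0$, so the maximizer is unique, and the limit is regular when that maximizer is interior. If $x^*$ is almost surely interior, then $r_x(\cdot,\mu_\infty)$ is positive at the left endpoint and negative at the right one. Apply Lemma 3.1 and Theorem 6.1.

In (b), $U_1>0$, so (3.2) and Theorem 6.1 determine $g_x(\bar x,\beta)$. Lemma 3.1 then determines $\beta$, $\xi$ and $W$. ∎

Three examples illustrate the hypotheses.

*Monopoly.* Let $u=(x-c)y$, with prices above the unit cost $c$. Then $u_x+\gamma u_y=y+\gamma(x-c)$, so no action is inert under any prior. If demand is concave with negative slope, the limit price is almost surely the full-information price or an endpoint.

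*The normal linear model.* Let $g=\beta_1+\beta_2x$ with a nondegenerate normal prior, let $p$ be standard normal, and let $u=y-x^2/2$. Here $R_x=\beta_2-x$ does not involve $W$. No action is inert unless $E\beta_2=-\operatorname{Cov}(\beta_1,\beta_2)/\operatorname{Var}\beta_2$. Barring that coincidence, learning is complete almost surely whenever the limit action is interior. With $W=0$, the probability of complete learning is zero (Kaji, Kandori and Yamamoto (2026b), Theorem 6 and Example 1).

*Two crossing lines.* Let $g=\beta x$ with $\beta=\pm1$, let $X=[-2,2]$ and $u=y-x^2/2$, and let $\xi$ be known. If the two slopes have unequal prior probabilities, no action is inert and learning is complete almost surely. If the probabilities are equal, $0$ is inert and a myopic agent plays it forever. So the hypothesis on inert actions cannot be dropped.

The last result returns to finitely many parameters. Enumerate the frequencies, and let problem $\ell$ be obtained by setting all but the first $\ell$ coefficients of $W$ to zero. The long-run loss of a policy is

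$$\limsup_tE\big[\max_xR(x,\theta)-R(x_t,\theta)\big].$$

**Theorem 6.3.** *Make the assumptions of Corollary 6.2(a), with $x^*(\theta)$ almost surely interior, and fix $\delta$. The supremum of the long-run loss over the optimal policies of problem $\ell$ tends to zero as $\ell\to\infty$.*

*Proof.* Represent a policy by the law of $(x_t,y_t)_{t\ge1}$ when it is fed i.i.d. standard normal observations. These laws form a weakly compact set, since the requirement that $y_t$ be standard normal and independent of $(x_1,\dots,x_t,y_1,\dots,y_{t-1})$ is closed. Put

$$\Psi_t(x;x_1,\dots,x_t;y_1,\dots,y_t)=\int R(x,\theta)\prod_{s\le t}q(y_s-g(x_s,\beta))\,\mu_0(d\theta).$$

The quantities $ER(x_{t+1},\theta)$ and $Er_t^*$ are the integrals of $\Psi_t(x_{t+1};\cdot)$ and $\max_x\Psi_t(x;\cdot)$, divided by the normal density of $(y_1,\dots,y_t)$, against the representing law.

The function $\Psi_t$ is continuous in the actions. Its supremum over them is integrable in the observations, because $\int\sup_xq(y-g(x))\,dy\le C\Lambda^2$. The marginal law of the observations is fixed, so both quantities are continuous in the policy. In particular, optimal policies exist. The error densities of problem $\ell$ converge to $q$ uniformly in ratio. By dominated convergence, the same two quantities in problem $\ell$ converge to those of the full problem, uniformly over policies.

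In every problem $Er_t^*$ is nondecreasing. By (3.1), the long-run loss of an optimal policy is therefore at most $E\max_xR-Er_t^*$ for each $t$.

Suppose that optimal policies for infinitely many $\ell$ had loss above some $\epsilon>0$. A limit point of these policies would be optimal in the full problem. It would satisfy $ER(x_{t+1},\theta)\le Er_t^*\le E\max_xR-\epsilon$ for all $t$. This contradicts Corollary 6.2(a). ∎

## 7. Conclusion

We have studied an agent who controls a smooth nonlinear regression through one action and has the prior (2.2) over the error density. Under our assumptions, and in the absence of inert actions, she does not settle at a regular interior action that violates the true first-order condition. With concavity, interior optima and identification by level and slope, she learns all the parameters. The almost sure failure found in the normal linear model is thus reversed, at interior limits, by an arbitrarily small doubt about normality.

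The results hold almost surely under the prior and give no rate of learning. They do not exclude mistakes at an endpoint of $X$. Vector actions remain open, as does exact learning with a fixed finite number of unknown error parameters.
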